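\documentclass[10pt,journal,compsoc,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\KL}{\mathrm{KL}}

\title{Soft-BoN Token Ordering: A Short Proof of the Terminal KL Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\IEEEtitleabstractindextext{%
\begin{abstract}
Reward-guided decoders often replace a Gibbs policy by Soft Best-of-$N$ (Soft-BoN), which resamples one of $N$ proposed candidates. For the DPRM token-ordering module, Bu et al.\ proved that $T$ such steps incur terminal KL error at most $T\sinh^2(\beta/2)/N$. Their proof, like the earlier one-step proof of Verdun et al., passes through the variance of the weights. We give a shorter proof that uses no moments of the weights. One candidate can change the total weight of a shortlist by a factor of at most $1+(e^\beta-1)/N$, and the theorem follows from this fact and $\log x\le x-1$. The hypotheses are unchanged, and the resulting bound is smaller by the factor $e^\beta/(N+e^\beta-1)$, so it decays as $N^{-2}$. A short additional argument replaces $T$ by $\min\{T,4\}$.
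\end{abstract}
}

\maketitle
\IEEEdisplaynontitleabstractindextext

\section{Introduction}
\label{sec:intro}

A discrete diffusion model must decide at each step which position to reveal next. The DPRM module of Bu et al.~\cite{bu2026} bases this decision on terminal reward. It tilts the law of the host decoder by $\exp(\beta R(X_T))$, obtains a Gibbs ordering policy from the Doob $h$-transform, and approximates that policy by resampling from a shortlist of $N$ candidates. The resampling step is Soft-BoN~\cite{verdun2025}, known in statistics as sampling/importance resampling~\cite{rubin1987}. The main approximation theorem for DPRM~\cite[Thm.~3.2]{bu2026} bounds the terminal forward KL after $T$ steps by $T\sinh^2(\beta/2)/N$.

The chain rule reduces that theorem to a one-step inequality, which is due to Verdun et al.~\cite[Thm.~1]{verdun2025}. Both papers prove it by comparing the random total weight of the shortlist with its mean. They apply Jensen's inequality to the reciprocal of the total, bound the KL by the relative variance of a weight, estimate that variance by the Bhatia--Davis inequality~\cite{bhatia2000}, and maximize over the unknown mean. Yet the conclusion involves only the range of the weights. This suggests a question:

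\emph{can the bound be read directly from the range, without estimating any moment?}

It can. Fix all candidates but one. Each weight is at least $1$, so changing the remaining candidate changes the total weight by a factor of at most $1+(e^\beta-1)/N$. The Soft-BoN policy is therefore the Gibbs policy multiplied by a function that varies by at most this factor, and $\log x\le x-1$ bounds the KL cost of such a multiplier. The fluctuations of the other $N-1$ weights never need to be estimated.

This argument proves the theorem for all $T$, $N$ and $\beta$, with its stated constant, and improves it strictly when $N\ge2$. Rescaling the same multiplier makes the one-step errors telescope, which gives a bound independent of the horizon.

\noindent\textbf{Relation to earlier work.}
We keep the exact formula for the Soft-BoN law from~\cite[Lem.~1]{verdun2025} and the chain-rule step from~\cite{bu2026}. Controlling a divergence through the range of a likelihood ratio is a standard idea in differential privacy~\cite{durfee2019,cesar2021}. The one-step order $N^{-2}$ is also known; see~\cite{kurennoy2026}. Our contributions are the short derivation of the explicit bound and its horizon-free form. Appendix~\ref{app:related} gives further credit, and Appendix~\ref{app:proofs} contains the complete proofs.

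\section{Soft-BoN as a Token-Ordering Rule}
\label{sec:setup}

\subsection{The Host Process and Its Gibbs Policy}

We work in the setting of~\cite{bu2026}. At each time $t=0,\dots,T-1$, the host is in a state $S_t=s$ and draws an action $A_t=a$ from a finitely supported proposal $q_0(\cdot\mid s)$. Actions outside the support are discarded. The next state has law $K_t(\cdot\mid s,a)$; deterministic updates are the case of a point mass. The output $X_T$ is a function of $S_T$ and has reward $R(X_T)\in[0,1]$.

Fix $\beta>0$ and put $B=e^\beta$. With expectations taken under the host process, define
\[
h_t(s)=\E_{q_0}\bigl[e^{\beta R(X_T)}\mid S_t=s\bigr],
\qquad
w_t(a;s)=\E_{q_0}\bigl[e^{\beta R(X_T)}\mid S_t=s,\ A_t=a\bigr].
\]
Both functions take values in $[1,B]$. In the notation of~\cite{bu2026}, $w_t=\exp(\beta R_t^\star)$, where $R_t^\star$ is the exact process reward. Since $h_t(s)=\sum_aq_0(a\mid s)w_t(a;s)$, the Gibbs policy is
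\[
\pi_t^\star(a\mid s)=\frac{q_0(a\mid s)\,w_t(a;s)}{h_t(s)}.
\]

\subsection{Stagewise Soft-BoN}

At each step, Soft-BoN takes $N\ge1$ new independent draws from $q_0(\cdot\mid s)$, with repetitions kept. It plays one of these draws, chosen with probability proportional to its weight $w_t(\cdot\,;s)$. Write $Q_{t,N}(\cdot\mid s)$ for the law of the played action, averaged over the shortlist.

Let $\PP$ and $\widehat\PP_N$ be the laws of $(S_0,A_0,\dots,S_T)$ under the Gibbs policy and under Soft-BoN. The two processes share an arbitrary initial law and the kernels $K_t$. Let $\nu_\beta$ and $\widehat\nu_N$ be the corresponding laws of $X_T$.

\section{Theory and Implications}
\label{sec:theory}

Both results hold in the setting of Section~\ref{sec:setup} and are expressed through
\[
c_N:=\frac{(B-1)^2}{4N(N+B-1)}.
\]

\noindent\textbf{Terminal approximation.}
The first result contains~\cite[Thm.~3.2]{bu2026}, together with the trajectory and stochastic-update versions in the supplement of that paper.

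\begin{theorem}[Soft-BoN terminal approximation]
\label{thm:main}
For every $T$, $N\ge1$ and $\beta>0$,
\[
\KL(\nu_\beta\,\|\,\widehat\nu_N)
\le\KL(\PP\,\|\,\widehat\PP_N)
\le Tc_N
\le\frac{T\sinh^2(\beta/2)}{N}.
\]
Suppose also that updates are deterministic and that the common initial law is $\rho_\beta\propto h_0\rho_0$, where $\rho_0$ is the initial law of the host. (A fixed initial state is a special case.) Then $\nu_\beta$ is the terminal law of the host tilted by $e^{\beta R}$.
\end{theorem}

The inequalities use only the fact that the weights lie in $[1,B]$. Table~\ref{tab:routes} shows which steps of the earlier proof are removed.

\begin{table}[ht]
\centering
\caption{Routes to the one-step bound. Both start from the exact Soft-BoN law and use $\log x\le x-1$.}
\label{tab:routes}
\begin{tabular}{lll}
\toprule
\textbf{Task} & \textbf{Earlier proof \cite{verdun2025,bu2026}} & \textbf{This proof}\\
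\midrule
Handle the random total weight & Jensen's inequality & Pointwise comparison \eqref{eq:range}\\
Bound the KL & By the relative variance of a weight & By the endpoint value of $x+1/x-2$\\
Bound the variance & Bhatia--Davis inequality & Not needed\\
Remove the unknown mean & Maximization over $[1,B]$ & Not needed\\
\midrule
Resulting bound & $(B-1)^2/(4NB)$ & $(B-1)^2/\bigl(4N(N+B-1)\bigr)$\\
\bottomrule
\end{tabular}
\end{table}

\noindent\textbf{Removing the horizon.}
The weights at different times are conditional expectations of a single bounded variable, so their accumulated variability along a trajectory is limited. The second result uses this structure. It plays no part in the proof of Theorem~\ref{thm:main}.

\begin{theorem}[Horizon-free approximation]
\label{thm:free}
For every $T$, $N\ge1$ and $\beta>0$,
\[
\KL(\nu_\beta\,\|\,\widehat\nu_N)
\le\KL(\PP\,\|\,\widehat\PP_N)
\le\frac{(B-\sqrt B)^2}{N(N+B-1)}
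\le4c_N.
\]
\end{theorem}

Together, the theorems bound the error by $\min\{T,4\}\,c_N$. In particular, $N\ge(e^\beta-1)/\sqrt\varepsilon$ candidates per step give terminal KL at most $\varepsilon$ at every horizon. The earlier bound guarantees this for $N\ge T\sinh^2(\beta/2)/\varepsilon$.

\section{Conclusion, Limitation and Future Work}

The Soft-BoN guarantee for DPRM follows from the limited influence of one candidate on the total weight of a shortlist. This observation replaces the variance calculation and gives a smaller bound.

As in~\cite[Thm.~3.2]{bu2026}, we assume exact weights and a new i.i.d.\ shortlist at each step. We do not revisit the separate results of that paper on online estimation and optimization. The variance method remains useful for unbounded weights with a finite second moment, where a range argument gives nothing. We have not determined the best constant in Theorem~\ref{thm:free}, or whether a horizon-free bound persists for estimated process rewards.

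\appendices

\section{Extended Related Work}
\label{app:related}

\noindent\textbf{Importance resampling.}
The closest earlier proofs are those of Verdun et al.~\cite{verdun2025} and Bu et al.~\cite{bu2026}. Rowan and Khisti~\cite{rowan2026} extend the Jensen argument to several proposals, and Huggins and Roy~\cite{huggins2019} give related divergence bounds for sequential Monte Carlo. The $O(1/N)$ relative error of the resampled density is classical~\cite{skare2003}. Our upper bound is incompatible with the $\Omega(1/N)$ KL lower bound asserted in the first arXiv version of~\cite{verdun2025}. Kurennoy et al.~\cite{kurennoy2026} have already refuted that assertion, with an example whose KL is $4/(81N^2)+O(N^{-3})$.

\smallskip
\noindent\textbf{Bounded likelihood ratios.}
Comparison~\eqref{eq:range} shows that the Gibbs and Soft-BoN policies satisfy the bounded-range condition of Durfee and Rogers~\cite{durfee2019}. Cesar and Rogers~\cite{cesar2021} derive quadratic divergence bounds from that condition. We prove the estimate we need directly, by centering at the geometric mean and bounding $x+1/x$. This device comes from the usual proof of the Kantorovich inequality. Liu et al.~\cite{liu2026} also bring ideas from privacy to Best-of-$N$; they change the selection rule and obtain geometric convergence.

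\smallskip
\noindent\textbf{Stagewise guidance.}
Li et al.~\cite{li2024} use stepwise resampling with soft values to guide diffusion models. For action-level rejection sampling, Rohatgi et al.~\cite{rohatgi2025} show that the error of a consistent value function is not amplified by the horizon. Theorem~\ref{thm:free} concerns a different error, the one caused by a finite shortlist. Its proof uses the standard martingale technique of charging conditional variances to a bounded convex potential.

\section{Formal Statements and Proofs}
\label{app:proofs}

\subsection{Proof of the Terminal Approximation Theorem}

\begin{lemma}[One-step bound]
\label{lem:local}
At every time $t$ and state $s$, we have $\KL\bigl(\pi_t^\star(\cdot\mid s)\,\|\,Q_{t,N}(\cdot\mid s)\bigr)\le c_N$.
\end{lemma}

\begin{proof}
Write $q,w,p,Q$ for $q_0,w_t,\pi_t^\star,Q_{t,N}$ at the state $s$. Let $W\ge N-1$ be the total weight of draws $2,\dots,N$, with $W=0$ if $N=1$. It is independent of the first draw. Each of the $N$ draws contributes equally to $Q(a)$, so
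\[
Q(a)=Nq(a)\,\E\!\left[\frac{w(a)}{w(a)+W}\right]
\ \propto\ p(a)\,\varphi(w(a)),
\qquad
\varphi(x):=\E\!\left[\frac1{x+W}\right].
\]
Put $\kappa=1+(B-1)/N$. Since $1\le w(a)\le B$ and $1+W\ge N$,
\begin{equation}
1+W\ \le\ w(a)+W\ \le\ \kappa\,(1+W).
\label{eq:range}
\end{equation}
Hence $g:=\sqrt\kappa\,\varphi(w)/\varphi(1)$ takes values in $[\kappa^{-1/2},\kappa^{1/2}]$, and $Q=pg/\E_p[g]$. By $\log x\le x-1$,
\begin{equation}
\KL(p\,\|\,Q)=\log\E_p[g]+\E_p\!\left[\log\frac1g\right]\le\E_p\!\left[g+\frac1g-2\right].
\label{eq:key}
\end{equation}
Finally, $2\le g+1/g\le u:=\kappa^{1/2}+\kappa^{-1/2}$, so
\[
\KL(p\,\|\,Q)\le u-2\le\frac{(u-2)(u+2)}4=\frac{(\kappa-1)^2}{4\kappa}=c_N.
\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Each shortlist is drawn anew, so Soft-BoN is the Markov process with policy $Q_{t,N}$. The initial law and the update kernels cancel in $d\PP/d\widehat\PP_N$, which gives
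\begin{equation}
\KL(\PP\,\|\,\widehat\PP_N)
=\sum_{t=0}^{T-1}\E_\PP\Bigl[\KL\bigl(\pi_t^\star(\cdot\mid S_t)\,\|\,Q_{t,N}(\cdot\mid S_t)\bigr)\Bigr].
\label{eq:chain}
\end{equation}
By Lemma~\ref{lem:local}, this is at most $Tc_N$. Passing from the trajectory to $X_T$ cannot increase KL. Also $N+B-1\ge B$, so $c_N\le(B-1)^2/(4NB)=\sinh^2(\beta/2)/N$.

For the last assertion, deterministic updates give $\pi_t^\star(A_t\mid S_t)/q_0(A_t\mid S_t)=h_{t+1}(S_{t+1})/h_t(S_t)$. These ratios multiply to $e^{\beta R(X_T)}/h_0(S_0)$, and the initial density $d\rho_\beta/d\rho_0\propto h_0$ cancels the denominator.
\end{proof}

\begin{remark}[Variable shortlists and initial laws]
The remaining variants in~\cite{bu2026} follow in the same way. If the shortlist size is $N_t(s)$, then~\eqref{eq:chain} gives the bound $\sum_t\E_\PP[c_{N_t(S_t)}]$. If the Gibbs process starts from $\rho$ and Soft-BoN from $\widetilde\rho$, the term $\KL(\rho\,\|\,\widetilde\rho)$ is added.
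\end{remark}

\subsection{Proof of the Horizon-Free Bound}

\begin{proof}[Proof of Theorem~\ref{thm:free}]
Fix $t$ and $s$, and keep the notation of Lemma~\ref{lem:local}. Put $\mu=h_t(s)\in[1,B]$ and $C=B/\bigl(N(N+B-1)\bigr)$. Inequality~\eqref{eq:key} holds when $g$ is any positive multiple of $\varphi(w)$, and we now take $g=\varphi(w)/\varphi(\mu)$.

Since $W\ge N-1$, the ratio $(\mu+W)/(w+W)$ lies between $1$ and $r:=(\mu+N-1)/(w+N-1)$. Multiplying by $1/(\mu+W)$ and averaging over $W$ shows that $g$ also lies between $1$ and $r$. Therefore
\[
g+\frac1g-2\le r+\frac1r-2
=\frac{(w-\mu)^2}{(w+N-1)(\mu+N-1)}
\le C\,\frac{(w-\mu)^2}{w},
\]
where the last step uses $\mu+N-1\ge N$ and $w/(w+N-1)\le B/(B+N-1)$.

Let $\Phi(x)=x+B/x$. From $p=qw/\mu$ we get $\E_p[1/w]=1/\mu$, and thus
\[
\E_p\!\left[\frac{(w-\mu)^2}{w}\right]=\E_p[w]-\mu=\E_p[\Phi(w)]-\Phi(\mu).
\]
The function $\Phi$ is convex, and $w(a)=\int h_{t+1}(s')\,K_t(ds'\mid s,a)$. Hence~\eqref{eq:key} and Jensen's inequality give
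\[
\KL(p\,\|\,Q)\le C\,\E_\PP\bigl[\Phi(h_{t+1}(S_{t+1}))-\Phi(h_t(S_t))\bigm|S_t=s\bigr].
\]
These bounds telescope in~\eqref{eq:chain}. On $[1,B]$ we have $2\sqrt B\le\Phi\le B+1$, so
\[
\KL(\PP\,\|\,\widehat\PP_N)\le C(\sqrt B-1)^2=\frac{(B-\sqrt B)^2}{N(N+B-1)}\le4c_N.
\]
The comparison with the terminal KL is the first inequality of Theorem~\ref{thm:main}.
\end{proof}

\end{document}
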